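# Provable Efficiency of Masking Curricula for Learning Decision Trees under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Varying the sparsity of the training examples is known to make parities, juntas and shallow decision trees easier to learn. These results need input bits that are independent given the sparsity level. For size-$s$ trees on arbitrarily correlated data, the best bound from random examples is still the $n^{O(\log s)}$ of Ehrenfeucht and Haussler. We determine how much sparse examples help without any independence assumption.

First, if every bit equals one with conditional probability at most $p\le 1/\mathrm{polylog}(ns/\varepsilon)$, trees are PAC learnable in time $\mathrm{poly}(n,s,1/\varepsilon)\cdot n^{O(\log s/\log(1/p))}$. Second, for an arbitrary target distribution, labeled examples whose ones were randomly erased, together with unlabeled target examples, suffice to learn polynomial-size trees with at most $k$ ones per path in time $n^{O(\sqrt k)}$. This holds for $k$ up to nearly $\log^2 n$. It gives time $n^{O(\sqrt{\log n})}$ for all polynomial-size trees under any distribution with a constant rate of dropout. All three exponents are optimal up to constants for statistical queries, and for all algorithms if juntas are as hard as conjectured.

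## 1 Introduction

Learning decision trees from random examples is one of the oldest problems of learning theory. Ehrenfeucht and Haussler (1989) solved it in time $n^{O(\log s)}$, which remains the best distribution-free bound. Vardi (2026) ruled out polynomial time under a lattice assumption.

One way around the barrier is to train on easier inputs. Arpe and Mossel (2008) learn juntas faster from several biased product distributions. They propose studying other classes, and less restricted distributions, in the same multiple-oracle model. Kalai, Samorodnitsky and Teng (2009) learn logarithmic-depth trees from a symmetric distribution of varying Hamming weight. Cornacchia and Mossel (2023) learn parities with a two-stage curriculum. They suggest that other functions benefit too, and ask for the best number of stages and the best biases. Each of these analyses starts from independent bits, which leaves the following question open:

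> *How much do sparse examples speed up the learning of polynomial-size decision trees when the data have arbitrary, unknown correlations?*

To pose the question for a general distribution, we make examples sparse by *masking*: each one is kept with probability $q$ and erased otherwise. Masking the all-ones input gives the biased product distributions used in the works above. The learner sees only the masked input and its own label. It never sees the original, and it makes no membership queries.

Our algorithm divides the task into subtasks, one for each *hint*, meaning a small set of coordinates conditioned to be one. Each subtask is solved by a short decision list. The list may be wrong, but it also names a few coordinates, and when it is wrong one of them almost always extends the hint correctly. A two-player game combines these unreliable predictions into an accurate one.

**Contributions.**

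- We prove a general guarantee for training on any sparse distribution and testing on any distribution whose hint events it covers (Thm. 1).
- We improve the Ehrenfeucht–Haussler exponent by a factor $\Theta(\log(1/p))$ in the standard PAC model, under every $p$-sparse distribution with $p\le 1/\mathrm{polylog}$ (Thm. 2).
- We show that, under every distribution, one masked stage replaces the exponent $k$ by $O(\sqrt k)$ (Thm. 3).
- We prove matching lower bounds. More stages, adaptively chosen masking rates and labeled target data do not improve the order of the exponent (Thm. 4).

Further related work, including the origins of the techniques, is in App. A.

## 2 Theoretical Framework for Learning Trees from Sparse Examples

**Preliminaries and Notations.** Logarithms are to base two. We identify $x\in\{0,1\}^n$ with its set of ones and write

$$U_S=\{x: S\subseteq x\},\qquad O_Z=\{x: x\cap Z=\emptyset\},\qquad U_i=U_{\{i\}}.$$

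A *down-set* is a family of inputs closed under taking subsets.

The target $f$ is computed by a decision tree with at most $s$ leaves, in which no variable repeats along a path. For a leaf $L$, let $A_L$ be the set of variables that are tested and equal one on its path. We also write $L$ for the set of inputs reaching that leaf. If $x$ reaches $L$, put $A(x)=A_L$. The *positive depth* of the tree is $\max_L|A_L|$. It places no limit on the number of zeros along a path.

Throughout, $N\ge\max\{n,s\}$ is a sufficiently large integer. We state errors in terms of $1/N$, so error $\varepsilon$ is obtained by taking $N\ge 2/\varepsilon$. Learners must succeed with probability at least $2/3$, and their hypotheses need not be trees. A *statistical query* (SQ) of tolerance $\tau$ returns $\mathbb E[\psi(x,f(x))]$ to within $\tau$, for a chosen $\psi$ with values in $[-1,1]$. As in Kearns (1998), SQ learners may also draw unlabeled examples.

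**Definition 1 (Sparse Distribution).** A distribution $P$ is *$p$-sparse* if $P(x_i=1\mid x_{-i})\le p$ for every $i$ and every value of the other coordinates that has positive probability.

For example, any mixture of product distributions with marginals at most $p$ is $p$-sparse, however many components it has.

**Definition 2 (Masking Curriculum).** Given a distribution $D$ and $q\in[0,1]$, draw $X\sim D$ and keep each element of $X$ independently with probability $q$. Call the resulting distribution $D_q$. In a *masking curriculum*, the learner adaptively chooses rates $q$ and obtains examples $(x,f(x))$ with $x\sim D_q$, or makes statistical queries under $D_q$. Its error is measured under $D=D_1$.

The density ratio between $D$ and $D_q$ can be exponential in $n$. We will only need to compare the two distributions on the following events.

**Definition 3 (Hint Coverage).** A *hint event of order $m$* is a set $U_S\cap R$, where $|S|\le m$ and $R$ is a down-set. The *hint coverage* $\mathrm{Cov}_m(Q\mid P)$ is the least $\Lambda\ge1$ such that $Q(E)\le\Lambda P(E)$ for all such events $E$.

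**Theorem 1 (Learning under Hint Coverage).** *Let $1/N\le p\le(\log N)^{-8}$, and let $1\le k\le(\log N)^2$ be an integer. Put*

$$J=\lceil p^{-1/8}\rceil,\qquad r=\Big\lfloor\frac{\log s}{\log J}\Big\rfloor\le\frac{8\log s}{\log(1/p)}.$$

*Suppose that $P$ is $p$-sparse and that $\mathrm{Cov}_{3k+r}(Q\mid P)\le\Lambda\le p^{-(3k+r)}$. There is an algorithm that, given these parameters, labeled examples from $P$ and unlabeled examples from $Q$, runs in time $(N\Lambda\,n^r p^{-k})^{O(1)}$ and outputs $h$ with*

$$Q(h\ne f)\le \frac1N+Q(|A(x)|>k).$$

*It uses labels only through statistical queries, whose inverse tolerance obeys the same bound.*

**Challenge: Rare Leaves.** Under a $p$-sparse distribution, paths with more than $j$ ones have total mass at most $sp^j$. The tree is therefore close to a decision list over about $n^j$ conjunctions. This does not let us apply Rivest's algorithm. Its analysis needs about $n^j$ examples that are all consistent with the list, and $sp^jn^j>1$ whenever $p>1/n$. Moreover, masking can shrink the mass of a leaf with $k$ ones by a factor $p^k$. The leaves that are rare during training can thus be the ones that matter at test time.

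*Proof Sketch.* Among $J$ consecutive branches off a path of zeros, one contains at most a $1/J$ fraction of the leaves. Hence some leaf has only $r$ ones and about $rJ$ zeros. We enumerate its ones at cost $n^r$. Sparsity lets us find the zeros we need, because few coordinates can be overrepresented among the errors. Repeating this yields a decision list for every hint $S$. On almost every input with $|A(x)|\le k$, the list is either correct or names at most $1/p$ coordinates, one of which lies in $A(x)\setminus S$.

To predict, two players defend the two labels. Whoever disagrees with the current list must add a named coordinate to the hint, and each has $k$ moves. The player with the true label wins by playing inside $A(x)$. Finally, unlabeled examples are used to restrict both players to a small family of sets, which permits a union bound over all hints. The full proof is in App. C.

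### 2.1 PAC Learning under Sparse Distributions

Taking $P=Q$ gives a result in the standard PAC model.

**Theorem 2 (Sparsity Divides the Exponent).** *Let $p\le(\log N)^{-8}$. Under every $p$-sparse distribution, size-$s$ decision trees are PAC learnable to error $2/N$ in time*

$$N^{O(1)}\cdot n^{O(\log s/\log(1/p))}.$$

In particular, polynomial-size trees are learnable in polynomial time under every $n^{-0.01}$-sparse distribution.

### 2.2 Masking Curricula under Arbitrary Distributions

**Theorem 3 (Masking Takes the Square Root of the Exponent).** *Let $D$ be any distribution on $\{0,1\}^n$.*

1. *Let $1\le k\le\big(\log N/(8\log\log N)\big)^2$ and $p=N^{-1/\sqrt k}$. From labeled examples of $D_p$ and unlabeled examples of $D$, one can find in time $N^{O(\sqrt k)}$ a hypothesis with error at most $1/N+D(|A(x)|>k)$ under $D$. In particular, trees of positive depth at most $k$ are learned to error $1/N$.*
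2. *Fix $\gamma\in(0,1)$ and suppose that $D$ is $(1-\gamma)$-sparse. With the same access at a suitable rate $p$, every size-$s$ tree is learned to error $2/N$ in time $N^{O(\sqrt{(\log N)/\gamma})}$.*

**Remark.** Without masking, positive depth $k$ costs $n^{O(k)}$ by Rivest (1987). For $k\le\log n$ that exponent is necessary for SQ learners, because the class contains all $k$-parities (Blum et al., 1994). Item 2 covers every distribution whose ones are dropped independently with probability $\gamma$, for instance $\gamma=0.01$. Both theorems tolerate random classification noise by the simulation of Kearns (1998).

### 2.3 Optimality of the Exponents

**Theorem 4 (Matching Lower Bounds).** *There is a constant $c>0$ such that the following holds for all large $n$. In each setting below, no learner making at most $n^{c\kappa}$ statistical queries of tolerance at least $n^{-c\kappa}$ learns size-$n$ trees, even if it knows the distribution.*

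1. *PAC learning to error $1/5$ under a suitable $p$-sparse distribution, where $n^{-1/5}\le p\le(\log n)^{-8}$ and $\kappa=\log n/\log(1/p)$.*
2. *Learning trees of positive depth at most $k$ to error $1/5$ with any masking curriculum over a suitable distribution, where $4\le k\le(\log n/(8\log\log n))^2$ and $\kappa=\sqrt k$.*
3. *Learning to error $2/n$ with any masking curriculum over a suitable $\frac12$-sparse distribution, where $\kappa=\sqrt{\log n}$.*

*In each setting, an unrestricted learner running in time $\mathcal T\le n^{c\kappa}$ yields a learner for $\Theta(\kappa)$-juntas on $\lfloor\sqrt n\rfloor$ uniform bits. That learner runs in time $\mathcal T\cdot\mathrm{poly}(n)$ and, with probability at least $1/2$, outputs a randomized predictor of error at most $1/4$.*

Thus, as $\kappa\to\infty$, the bounds hold for all algorithms under the conjecture that learning $t$-juntas on $d$ uniform bits to error $1/4$ takes time $d^{\Omega(t)}$ for $t=O(\log d)$.

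*Proof Sketch.* Store $W$ copies of each hidden bit and of its negation. A tree of size about $(2W)^t$ can read $t$ hidden bits unless the masking is very heavy. A conjunction of additional coordinates hides the label when the masking is that heavy. Balancing these two effects gives $t\approx\sqrt k$. The full proof is in App. D.

## 3 Conclusion, Limitation, and Future Work

The computational benefit of sparse examples for decision trees does not depend on independent coordinates. One masked stage attains the best order of exponent available to any masking curriculum in the SQ model, and it needs no labels from the target distribution.

The labels in our model are values of $f$ on the masked inputs, so they cannot be produced from an ordinary labeled sample of $D$. We therefore do not improve unrestricted distribution-free PAC learning. The lower bounds for algorithms outside the SQ model are conditional. It remains open whether Thm. 2 extends to $p>(\log N)^{-8}$ and whether the hypothesis can be made a small tree.

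## A Additional Related Work

**Decision trees with stronger access or special distributions.** Trees are learnable in polynomial time with membership and equivalence queries (Bshouty, 1995), and from randomly perturbed product distributions (Kalai and Teng, 2008). Chandrasekaran and Klivans (2025) extend smoothed learning of juntas to Markov random fields of logarithmic degree. Kalai and Teng also ask about arbitrary distributions under small random two-sided noise. Our masking is heavy and one-sided, and we do not address that question.

**Curricula and helpful distribution shift.** Abbe et al. (2023) show that presenting sparse inputs first speeds up gradient training on parities. Medvedev et al. (2026) design training distributions that make parities and juntas tractable. In Thm. 2 the learner has no control over the distribution, and in Thm. 3 it controls a single number.

**Origins of the techniques.** Lemma 3 is an asymmetric version of the smaller-subtree argument of Ehrenfeucht and Haussler (1989) and Blum (1992). Algorithm 1 builds on the greedy list construction of Rivest (1987), in the approximate form used with statistical queries. Hint coverage is the reciprocal of a weight ratio in the sense of Ben-David and Urner (2012). Irving et al. (2018) studied empirically a game in which two players reveal nonzero pixels to a judge trained on sparse images. Our predictor is a game of that kind, with a learned restriction on the moves that makes it provably accurate and efficiently solvable. The Parseval argument in App. D follows Kearns (1998) and Blum et al. (1994).

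## B Auxiliary Lemmas

**Lemma 1 (Sparsity on Hint Events).** *Let $P$ be $p$-sparse, let $E=U_S\cap R$ with $R$ a down-set, and let $H\subseteq[n]\setminus S$.*

- *(a) $P(E\cap U_H)\le p^{|H|}P(E)$.*
- *(b) $P(E\cap O_H)\ge(1-p|H|)P(E)$.*
- *(c) Let $0<z\le1/(8p)$, and let $F\subseteq E$ have positive probability. If $P(U_i\mid F)\ge1/(2z)$ for all $i\in H$, then $|H|\le4z\log(1/P(F))$.*
- *(d) $P(|A(x)|>k)\le sp^k$.*

**Proof.** Fix $i\notin S$. If $x\in E\cap U_i$, then $x\setminus\{i\}\in E$. Sparsity gives $P(x)\le p\,(P(x)+P(x\setminus\{i\}))$. Summing over these disjoint pairs shows that $P(E\cap U_i)\le pP(E)$. Since $E\cap U_i=U_{S\cup\{i\}}\cap R$, induction gives (a). A union bound gives (b).

For (c), Jensen's inequality and (a) give

$$P(F)\,2^{|H|/(2z)}\le\mathbb E_P\big[2^{|x\cap H|}\mathbf 1_E\big]=\sum_{C\subseteq H}P(E\cap U_C)\le(1+p)^{|H|}.$$

Take logarithms and use $\log(1+p)\le2p\le1/(4z)$.

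For (d), apply (a) with $E$ the whole cube. It gives $P(L)\le P(U_{A_L})\le p^{|A_L|}$ for each of the at most $s$ leaves. ∎

**Lemma 2 (Masking).** *For every distribution $D$ and every $p\in(0,1]$, the distribution $D_p$ is $p$-sparse and $\mathrm{Cov}_m(D\mid D_p)\le p^{-m}$.*

**Proof.** Coordinate $i$ of the masked input can be one only if the mask keeps $i$. That event has probability $p$ and is independent of the other masked coordinates, which proves sparsity. If $X\in U_S\cap R$ and the mask keeps all of $S$, then the masked input also lies in $U_S\cap R$. Hence $D_p(U_S\cap R)\ge p^{|S|}D(U_S\cap R)$. ∎

**Lemma 3 (A Constant Cell in Every Down-Set).** *Let $J\ge2$ be an integer, $r=\lfloor\log s/\log J\rfloor$ and $z=(r+1)J$. Let $R$ be a down-set with $S\in R$. There are disjoint sets $B,Z^\star\subseteq[n]\setminus S$ with*

$$|B|\le r,\qquad |Z^\star|\le z,\qquad S\cup B\in R,$$

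*such that $f$ is constant on $R\cap U_{S\cup B}\cap O_{Z^\star}$.*

**Proof.** Start at the root with $B=Z^\star=\emptyset$. We maintain $S\cup B\in R$. Relative to the current $B$, call a node that tests $i$:

- *forced to one* if $i\in S$;
- *forced to zero* if $S\cup B\cup\{i\}\notin R$;
- *free* otherwise.

We walk down the tree in phases. In each phase, follow the forced edge at forced nodes and the zero-edge at free nodes, until either a leaf is reached or $J$ free nodes have been seen.

If a leaf is reached first, add the free variables of this phase to $Z^\star$ and stop.

Otherwise, the subtrees below the one-edges of the $J$ free nodes are disjoint. One of them therefore has at most a $1/J$ fraction of the leaves below the node where the phase began. Add the variable of that free node to $B$. Add the free variables that precede it in this phase to $Z^\star$, and start the next phase at its one-child. Since the node was free, $S\cup B\in R$ still holds.

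The number of leaves can be divided by $J$ at most $r$ times. Thus $|B|\le r$ and $|Z^\star|\le(r+1)J$. Both sets avoid $S$, and they are disjoint because variables do not repeat along a path.

Now let $x\in R\cap U_{S\cup B}\cap O_{Z^\star}$. This input agrees with the constructed path at free nodes and at nodes forced to one. Suppose a node testing $i$ was forced to zero when the current set was $B'\subseteq B$. If $i\in x$, then $S\cup B'\cup\{i\}\subseteq x$. This set would then lie in the down-set $R$, a contradiction. So every such $x$ reaches the same leaf. ∎

## C Details and Proofs of the Learning Algorithm

### C.1 Parameters

Keep the assumptions and notation of Thm. 1, and set the following.

| Symbol | Value | Meaning |
|---|---|---|
| $z$ | $(r+1)J$ | bound on the zeros in Lemma 3 |
| $w$ | $\lfloor1/(2p)\rfloor$ | bound on the coordinates named by a list entry |
| $T$ | $20Ns2^k$ | number of unlabeled examples |
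| $M$ | $2Tw^{2k+1}$ | bound on the size of the players' family |
| $\eta$ | $\big(4N\Lambda M^2(n+1)^r\big)^{-1}$ | error mass allowed for one list entry |
| $\tau$ | $\eta/(64z)$ | query tolerance |

We claim that

$$4z^2\log(4/\eta)\le w. \tag{1}$$

Write $\ell=\log N$. We have $k\le\ell^2$, $r\le\ell$ and $\log(1/p)\le\ell$, so $\log(4/\eta)=O(\ell^3)$. Also $z=O(\ell p^{-1/8})$. The left side of (1) is therefore $O(\ell^5p^{-1/4})$, which is $O(p^{-7/8})$ because $\ell\le p^{-1/8}$. This proves (1) for large $N$. In particular, $z\le1/(8p)$.

Until the end of Sec. C.4, we assume that every estimate $\widehat P(\cdot)$ is within $\tau$ of the true probability.

### C.2 Solving the Subtask of One Hint

**Algorithm 1: List$(S)$.**

1. Start with an empty list and $R=\{0,1\}^n$.
2. For each $B\subseteq[n]\setminus S$ with $|B|\le r$ that is not yet in the list, and each $b\in\{0,1\}$, run the trial below. Stop at the first success.
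3. Append the successful triple $(B,b,Z)$ and replace $R$ by $R\setminus U_B$. If $B=\emptyset$, return the list. Otherwise go to step 2.

*Trial for $(B,b)$.* Start with $Z=\emptyset$ and repeat the following.

- Let $F=R\cap U_{S\cup B}\cap O_Z\cap\{f\ne b\}$.
- If $\widehat P(F)\le\eta/2$, succeed with $(B,b,Z)$.
- Otherwise, if $Z$ has already been updated $z$ times, fail.
- Otherwise, update $Z$ to $Z\cup H$, where
$$H=\Big\{i\notin S\cup B\cup Z:\ \widehat P(F\cap U_i)\ge\frac{3}{4z}\widehat P(F)\Big\}.$$

Denote the returned entries by $(B_j,b_j,Z_j)$. Let $R_j$ be the value of $R$ just before entry $j$ is appended, and put $E_j=R_j\cap U_{S\cup B_j}$. Each $R_j$ is a down-set.

**Lemma 4 (Guarantee of the List).** *Algorithm 1 returns at most $(n+1)^r$ entries, and the sets $E_j$ partition $U_S$. Every entry satisfies*

$$Z_j\cap(S\cup B_j)=\emptyset,\qquad |Z_j|\le w,\qquad P\big(E_j\cap O_{Z_j}\cap\{f\ne b_j\}\big)\le\eta. \tag{2}$$

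**Proof.** *Step 1 (one update).* When an update occurs, $P(F)\ge\eta/4$, so $\tau\le P(F)/(16z)$. In particular, $\widehat P(F)$ lies between $\frac{15}{16}P(F)$ and $\frac{17}{16}P(F)$. Since $\frac{15}{16}\ge\frac34\cdot\frac{17}{16}$ and $\frac34\cdot\frac{15}{16}-\frac1{16}\ge\frac12$, every $i\notin S\cup B\cup Z$ satisfies

$$P(U_i\mid F)\ge\frac1z\ \Longrightarrow\ i\in H\ \Longrightarrow\ P(U_i\mid F)\ge\frac1{2z}. \tag{3}$$

Lemma 1(c), applied to $F\subseteq R\cap U_{S\cup B}$, gives $|H|\le4z\log(4/\eta)$.

*Step 2 (successful trials).* A trial makes at most $z$ updates, so $|Z|\le w$ by (1). Disjointness holds by construction. On success, $P(F)\le\eta/2+\tau\le\eta$. This proves (2).

*Step 3 (some trial succeeds).* Before termination, all sets in the list are nonempty and disjoint from $S$, so $S\in R$. Take $B$ and $Z^\star$ from Lemma 3, and let $b$ be the constant value of $f$ on that cell. The set $B$ is not yet in the list, because $S\cup B\in R$.

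During the trial for $(B,b)$, every input in $F$ contains an element of $Z^\star\setminus Z$. At each update, some such element $i$ therefore has $P(U_i\mid F)\ge1/z$, and (3) puts it in $H$. If the trial has not already succeeded, then $Z^\star\subseteq Z$ after at most $z$ updates. At that point $F$ is empty and the trial succeeds.

*Step 4 (termination).* There are at most $(n+1)^r$ candidate sets $B$, and none is appended twice. Hence $\emptyset$ is eventually appended. The set $E_j$ consists of the inputs in $U_S$ for which $j$ is the first index with $B_j\subseteq x$, so these sets partition $U_S$. ∎

For $x\in E_j$, define the *prediction* $b_S(x)=b_j$ and the *named coordinates* $Z_S(x)=Z_j$. Say that $S$ *misleads* $x$ if

$$S\subseteq x,\qquad |A(x)|\le k,\qquad b_S(x)\ne f(x),\qquad Z_S(x)\cap A(x)=\emptyset.$$

**Lemma 5 (Transfer to the Target).** *If $|S|\le2k$, then $Q(S\text{ misleads }x)\le2\Lambda\eta(n+1)^r$.*

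**Proof.** Fix an entry $j$. The misled inputs in $E_j$ form the disjoint union of the sets $E_j\cap L$, over leaves $L$ with label $1-b_j$, $|A_L|\le k$ and $A_L\cap Z_j=\emptyset$.

A leaf $L$ is the intersection of $U_{A_L}$ with a down-set. Hence $E_j\cap L$ is the intersection of $U_{S\cup B_j\cup A_L}$ with a down-set, so it is a hint event of order $3k+r$. The set $Z_j$ is disjoint from $S\cup B_j\cup A_L$, and $p|Z_j|\le1/2$. Coverage and Lemma 1(b) now give

$$Q(E_j\cap L)\le\Lambda P(E_j\cap L)\le2\Lambda P(E_j\cap L\cap O_{Z_j}).$$

By (2), the sum of the right side over these leaves is at most $2\Lambda\eta$. Summing over the entries proves the lemma. ∎

### C.3 Combining the Subtasks by a Game

Let $\mathcal A$ be a family of sets of size at most $k$ that contains $\emptyset$. Suppose List$(S_0\cup S_1)$ has been computed for all $S_0,S_1\in\mathcal A$.

On input $x$, players $0$ and $1$ hold sets $S_0$ and $S_1$, both initially empty. At any position, let $S=S_0\cup S_1$. The player $v=1-b_S(x)$, who disagrees with the current prediction, must move.

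- The *proposals* at this position are the sets $S_v\cup\{i\}$ of size at most $k$ with $i\in Z_S(x)\cap x$.
- A legal move replaces $S_v$ by a proposal that belongs to $\mathcal A$.
- A player who must move and has no legal move loses.

Both sets stay inside $x$, so the predictions are always defined. Since $Z_S(x)\cap S=\emptyset$, every move enlarges a player's set. The game therefore ends after at most $2k$ moves. Its game tree has at most $2w^{2k}$ nodes, and at most $2w^{2k+1}$ proposals occur in it.

Let $\Pi_{\mathcal A}(x)$ be the set of all these proposals, legal or not. Define $h_{\mathcal A}(x)$ to be the player who has a winning strategy. Both are computed by traversing the game tree.

**Lemma 6 (The True Label Wins).** *Suppose that:*

1. *$|A(x)|\le k$;*
2. *no union of two members of $\mathcal A$ misleads $x$;*
3. *every set in $\Pi_{\mathcal A}(x)$ that is contained in $A(x)$ belongs to $\mathcal A$.*

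*Then $h_{\mathcal A}(x)=f(x)$.*

**Proof.** Player $v=f(x)$ maintains $S_v\subseteq A(x)$. Whenever this player must move, $b_S(x)\ne f(x)$. By conditions 1 and 2, there is some $i\in Z_S(x)\cap A(x)$. The set $S_v\cup\{i\}$ lies in $A(x)\subseteq x$ and has size at most $k$, so it is a proposal. By condition 3 it is a legal move. Thus player $v$ is never stuck, whatever the opponent does. The game is finite, so $v$ wins. ∎

### C.4 Proof of Theorem 1

Taking all sets of size at most $k$ as $\mathcal A$ would cost $n^k$. We instead grow the family from unlabeled examples.

**Algorithm 2: Learn.**

1. Set $\mathcal A_1=\{\emptyset\}$.
2. For $a=1,\dots,T$:
   - Compute and store List$(S_0\cup S_1)$ for all $S_0,S_1\in\mathcal A_a$ for which it is not already stored.
   - Draw a fresh unlabeled $x_a\sim Q$ and set $\mathcal A_{a+1}=\mathcal A_a\cup\Pi_{\mathcal A_a}(x_a)$.
3. Choose $a\in[T]$ uniformly and output $h_{\mathcal A_a}$.

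**Step 1 (few inputs are misled).** Each round adds at most $2w^{2k+1}$ sets, so $|\mathcal A_a|\le M$ for all $a\le T$. Lemma 5 holds for every hint of size at most $2k$ and for all valid estimates. The $Q$-mass of inputs violating condition 2 of Lemma 6 is therefore at most

$$M^2\cdot2\Lambda\eta(n+1)^r=\frac1{2N}.$$

**Step 2 (few needed sets are missing).** Let $\mathcal K$ consist of all subsets of the sets $A_L$ with $|A_L|\le k$. Then $|\mathcal K|\le s2^k$. Define

$$e_a=Q\big(x:\ \Pi_{\mathcal A_a}(x)\text{ contains a member of }\mathcal K\setminus\mathcal A_a\big).$$

Conditional on everything that precedes the draw of $x_a$, the family gains a new member of $\mathcal K$ in round $a$ with probability $e_a$. This can happen at most $|\mathcal K|$ times, so

$$\mathbb E\sum_{a=1}^Te_a\le s2^k.$$

For the uniformly chosen index, $\mathbb E[e_a]\le1/(20N)$. By Markov's inequality, $e_a\le1/(2N)$ with probability at least $9/10$. Every input that satisfies condition 1 but violates condition 3 is counted in $e_a$. Lemma 6 now gives

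$$Q(h_{\mathcal A_a}\ne f)\le Q(|A(x)|>k)+\frac1{2N}+\frac1{2N}.$$

**Step 3 (resources).** At most $M^2$ lists are built. Each takes at most $2(n+1)^{2r}$ trials, and each trial makes at most $(z+1)(n+1)$ estimates. Each estimate is a statistical query under $P$ for an event that can be evaluated in time $\mathrm{poly}(n,(n+1)^r)$.

The quantities $M$ and $1/\tau$, and the size of every game tree, are $(N\Lambda n^rp^{-k})^{O(1)}$. This bounds the training time and the time needed to evaluate the hypothesis.

To learn from labeled examples, answer each query with a fresh empirical average. By Hoeffding's inequality and a union bound, polynomially many examples make all answers valid with probability at least $9/10$. Abort if the time bound is exceeded. The overall success probability is at least $4/5$. ∎

### C.5 Proofs of Theorems 2 and 3

**Proof of Thm. 2.** If $p<1/N$, replace $p$ by $1/N$. The distribution is still $p$-sparse, and now $r\le8$, so $n^r=N^{O(1)}$.

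Apply Thm. 1 with $Q=P$, $\Lambda=1$ and $k=\lceil2\log N/\log(1/p)\rceil$. Lemma 1(d) gives $P(|A(x)|>k)\le sp^k\le1/N$. Since $p^{-k}\le N^2/p\le N^3$, the running time is $N^{O(1)}n^{O(r)}$. ∎

**Proof of Thm. 3.** The range of $k$ ensures that $1/N\le p\le(\log N)^{-8}$. Moreover, $r\le8\sqrt k$. By Lemma 2, we may apply Thm. 1 with $P=D_p$, $Q=D$ and $\Lambda=p^{-(3k+r)}$. Then

$$p^{-k}=N^{\sqrt k},\qquad n^r\le N^{8\sqrt k},\qquad\Lambda\le N^{3\sqrt k+8},$$

which proves item 1.

For item 2, take $k=\lceil(2/\gamma)\ln N\rceil$. This lies in the permitted range once $N$ is large in terms of $\gamma$. Lemma 1(d) gives $D(|A(x)|>k)\le s(1-\gamma)^k\le1/N$. ∎

## D Proof of the Lower Bounds

**Proof of Thm. 4.**

**Step 1 (encoding).** Let $d=\lfloor\sqrt n\rfloor$, and let $t,W,g$ be integers chosen below. Encode $y\in\{0,1\}^d$ using:

- $W$ copies of $y_j$ and $W$ copies of $1-y_j$, for each $j$;
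- $g$ *guard* coordinates equal to one;
- zeros in all remaining coordinates.

Let $D$ be the distribution of the encoding of a uniform $y$. Let $G(x)$ be the conjunction of the guard coordinates, with $G=1$ if $g=0$.

For a $t$-junta $\varphi$ on $\{0,1\}^d$, define a tree $f_\varphi$ as follows. It reads the guard coordinates and outputs $0$ at the first zero. Then, for each relevant $j$, it scans the $2W$ coordinates belonging to $j$ until it finds a one, whose position reveals $y_j$. It outputs $0$ if some scan fails, and otherwise evaluates $\varphi$. This tree has at most $g+(2W+1)^t$ leaves and positive depth at most $g+t$.

Given $(y,\varphi(y))$ and a rate $q$, we can mask the encoding of $y$ to obtain $x\sim D_q$ and attach the *simulated label* $G(x)\varphi(y)$. It differs from $f_\varphi(x)$ only if the whole guard survives and all $W$ ones of some relevant $j$ are erased. The probability of a discrepancy is thus at most

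$$\zeta(q)=t\,q^g(1-q)^W.$$

**Step 2 (parameters).** In each setting we arrange that $t=\Theta(\kappa)$, $1\le t\le\log n$, and

$$\zeta(q)\le n^{-t/5}\quad\text{for every available rate }q. \tag{4}$$

*Setting 1.* The training and test distribution is $D_p$, which is $p$-sparse by Lemma 2. Take $g=0$, $W=\lceil p^{-2}\rceil$ and $t=\lfloor\log n/\log(2W+1)\rfloor$. Then $2dW\le n$, and the tree has at most $n$ leaves. Also $\zeta(p)\le te^{-1/p}\le te^{-(\log n)^8}$, which gives (4).

*Setting 2.* The target is $D$. Take $t=\lfloor\sqrt k/2\rfloor$, $g=k-t$ and $W=\lceil n^{1/(4t)}\rceil$. Then $g\ge2t^2$, and the range of $k$ gives $W\ge(\log n)^4$. For large $n$ we have $2dW+g\le n$ and $2W+1\le n^{1/(2t)}$. The tree therefore has at most $g+\sqrt n\le n$ leaves, and its positive depth is at most $k$. There are two cases for $q$:

- If $q\le W^{-1/2}$, then $q^g\le n^{-g/(8t)}\le n^{-t/4}$.
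- If $q>W^{-1/2}$, then $(1-q)^W\le e^{-\sqrt W}\le n^{-t}$.

Hence (4) holds for all $q\in[0,1]$.

*Setting 3.* Use the parameters of Setting 2 with $k=\lfloor\frac12\log n\rfloor$, and let the target be $D_{1/2}$. It is $\frac12$-sparse, and its masked versions are again of the form $D_q$. Under the target, $\Pr[G=1]=2^{-g}\ge n^{-1/2}$.

**Step 3 (recovering a predictor).** Suppose $h$ has the error $\varepsilon$ required in the given setting. To predict $\varphi(y)$, mask the encoding of $y$ at the target rate, conditioned on $G=1$, and output $h(x)$. The event $G=1$ is independent of $y$. So for uniform $y$ this predictor errs with probability at most

$$\frac{\varepsilon+n^{-t/5}}{\Pr[G=1]}\le\frac14$$

once $n$ is large. Here $\Pr[G=1]=1$ in Settings 1 and 2, and $t\to\infty$ in Setting 3.

By (4), a learner drawing at most $n^{t/20}$ examples meets a discrepancy with probability $o(1)$, even if it chooses its rates adaptively. Running it on simulated labels proves the reduction from juntas.

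**Step 4 (statistical queries).** Let $\varphi$ be the parity of a uniformly random $t$-set $I\subseteq[d]$, and put $\chi_I=(-1)^\varphi$. There are $\binom dt\ge(d/t)^t\ge n^{t/3}$ choices of $I$. Consider a learner making at most $n^{t/20}$ queries of tolerance $\tau\ge n^{-t/20}$.

Fix a query $\psi$ at rate $q$, and average it over the mask using simulated labels. The result has the form $u(y)+\chi_I(y)v(y)$, where $u$ and $v$ do not depend on $I$ and $|v|\le1$. The true answer is within $2n^{-t/5}\le\tau/2$ of $\mathbb E[u]+\mathbb E[v\chi_I]$. Thus $\mathbb E[u]$ is a valid answer unless $|\mathbb E[v\chi_I]|>\tau/2$. By Parseval's identity, this happens for at most $4/\tau^2$ sets $I$.

Fix the learner's randomness, including its unlabeled examples, and answer $\mathbb E[u]$ to every query. The resulting transcript and hypothesis $h$ do not depend on $I$. The transcript is valid for all but $4n^{3t/20}$ sets $I$.

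If $h$ succeeds for $I$, Step 3 shows that the function $y\mapsto\mathbb E[(-1)^{h(x)}\mid y,\,G=1]$ has correlation at least $1/2$ with $\chi_I$. By Parseval's identity, this holds for at most four sets. Against an oracle that answers $\mathbb E[u]$ whenever that is valid, the success probability is therefore at most

$$\frac{4n^{3t/20}+4}{n^{t/3}}=o(1).$$

Since $t=\Theta(\kappa)$ with absolute constants, a small enough $c$ satisfies $c\kappa\le t/20$ in all three settings. ∎
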